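# Counting Consistent Label Assignments in Relaxation Labeling: The Exact Maximum for Two Labels

Claude

*Autonomous unpublished manuscript*

**Abstract—** For labeling problems with $N$ objects, two labels and no self-compatibilities, the largest possible number of connected components of the set of consistent label assignments is determined exactly. It is $3^N-\Theta(8^{N/2}/\sqrt N)$, and a symmetric problem attains it with isolated points. For any fixed number of labels and large $N$, symmetric problems are constructed that have a single consistent labeling, but an isolated consistent assignment in all but an exponentially small fraction of the faces of the assignment space. From suitable interior initial conditions near almost all of these assignments, the stochastic automata algorithm converges to an inconsistent labeling with probability tending to one as the step size tends to zero.

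**Index Terms—** Relaxation labeling, polymatrix games, number of equilibria, learning automata.

## I. INTRODUCTION

Relaxation labeling searches for a consistent labeling of a set of objects by moving through a space of label probabilities [2]. This space may also contain consistent points that leave some objects ambiguous. The value of a convergence theorem depends on how many such points there can be.

Sastry and Thathachar [1] address this question for symmetric compatibility functions. Their Lemma 2.2(b) asserts that every consistent label assignment is a convex combination of consistent labelings. Their Remark 3.2 infers that ambiguous consistent assignments occur only when there are uncountably many consistent assignments. Neither assertion is correct. If two objects are rewarded for agreeing, the uniform assignment is already an isolated consistent point. In this correspondence we determine how far the assertions can fail.

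Consistent assignments are the Nash equilibria of a polymatrix game [3], so this is a question about the maximum number of equilibria. A nondegenerate two-player game with identical payoffs and $M$ actions has at most $2^M-1$ equilibria [4]. General two-player games are treated in [5], [6], and totally mixed equilibria in [7]. Unrestricted two-action games are studied in [8], [9]; the generic maximum for three players is nine. The closest result for pairwise interactions is due to Spink [10]: a quadratic function on $\{0,1\}^N$ has at most $\binom N{\lfloor N/2\rfloor}$ strict local maxima. It concerns only unambiguous labelings without ties. We know of no earlier sharp bound on the total number of equilibria of $N$-player two-action polymatrix games.

Theorem 2.1 gives this bound for every $N\ge2$. It counts connected components and assumes neither symmetry nor nondegeneracy. The extremal problem is a market entry game, whose equilibria are known [11]. What is new is that no problem has more. For $M$ labels, Theorems 2.2 and 2.3 show that the obvious bound $(2^M-1)^N$ is asymptotically attained by symmetric problems as $N$ grows. For fixed $M$, this remains true when the consistent labeling is unique. Theorem 3.1 shows that the ambiguous assignments can make the algorithm of [1] fail.

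## II. RELAXATION LABELING

There are $N\ge2$ objects and $M\ge2$ labels. The compatibility of label $q$ at object $i$ with label $s$ at object $j$ is $r_{ij}(q,s)$. As in the analysis of [1], we assume $r_{ii}=0$ throughout. The problem is *symmetric* if $r_{ij}(q,s)=r_{ji}(s,q)$.

A *label assignment* $P=(p_1,\dots,p_N)$ consists of one probability vector per object. The set of assignments is $K$, and its corners are the *labelings*. The support for label $q$ at object $i$ is

$$S_{iq}(P)=\sum_{j\ne i}\sum_s r_{ij}(q,s)\,p_{js}.\tag{1}$$

The *pattern* of $P$ is $(A_1,\dots,A_N)$, where $A_i=\{q:p_{iq}>0\}$. The $(2^M-1)^N$ patterns correspond to the nonempty faces of $K$. Object $i$ is *ambiguous* if $|A_i|>1$.

**Definition 2.1:** $P$ is *consistent* if $S_{iq}(P)=\max_sS_{is}(P)$ for all $i$ and all $q\in A_i$. It is *regular* if, in addition, no label outside $A_i$ attains this maximum and $P$ is the only real solution of

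$$p_{iq}=0\ \ (q\notin A_i),\qquad \sum_qp_{iq}=1,\qquad S_{iq}(P)=S_{is}(P)\ \ (q,s\in A_i),\qquad 1\le i\le N.\tag{2}$$

A regular assignment is isolated, since nearby consistent assignments have the same pattern and so solve (2). The consistent assignments with a given pattern form a convex set. Hence the consistent set has at most $(2^M-1)^N$ connected components. Definition 2.1 is unaffected if we multiply the supports of an object by a positive constant, or add to them a term independent of the label.

### A. Problems with Two Labels

Call the labels $0$ and $1$, and put $x_i=p_{i1}$, so that $K=[0,1]^N$. The difference

$$D_i(x)=S_{i1}-S_{i0}=h_i+\sum_{j\neq i}J_{ij}x_j$$

is an affine function of $x_{-i}$, the point $x$ with its $i$th coordinate deleted. We set $J_{ii}=0$. The point $x$ is consistent exactly when, for every $i$,

$$x_i>0\Rightarrow D_i(x)\ge0,\qquad x_i<1\Rightarrow D_i(x)\le0.\tag{3}$$

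Let $t=\lfloor N/2\rfloor$. With binomial coefficients outside their range equal to zero, define

$$\nu_0=\binom Nt,\qquad \nu_1=0,\qquad \nu_k=\binom Nk\sum_{u=t-k+1}^{t-1}\binom{N-k}{u}\quad(2\le k\le N).\tag{4}$$

The sum $\nu_2+\dots+\nu_N$ counts the faces of $[0,1]^N$ with fewer than $t$ coordinates fixed at $1$ and fewer than $N-t$ fixed at $0$. By inclusion and exclusion,

$$\nu(N):=\sum_{k=0}^N\nu_k=3^N-\sum_{j=0}^{t}\binom Nj2^j-\sum_{j=0}^{N-t}\binom Nj2^j+2\binom Nt.\tag{5}$$

For $N=2,\dots,7$ the values are $3,7,27,81,303,939$. In both sums on the right, each term is at least twice the preceding one. Thus $\nu(N)=3^N-\Theta(8^{N/2}/\sqrt N)$.

To bound the number of components, we charge them to faces met by the hyperplanes $D_i=0$. Put $n=N-1$. An affine function $D$ on $[0,1]^n$ *cuts* a face if it takes both positive and negative values there. Equivalently, it is nonconstant on the face and vanishes at a point of its relative interior. The case of edges in the following lemma is due to O'Neil [12], and the proof is Lubell's chain argument [13].

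**Lemma 2.1:** For $2\le k\le N$, an affine function cuts at most $k\nu_k/N$ faces of $[0,1]^n$ of dimension $k-1$.

*Proof:* Put $d=k-1$. After reflecting coordinates, we may assume that $D$ is nondecreasing in each variable. Identify vertices with sets. A face of dimension $d$ is a pair $U\subset V$ with $|V\setminus U|=d$, and it is cut exactly when $D(U)<0<D(V)$.

Choose a maximal chain $U_0\subset\dots\subset U_n$ uniformly at random. The pair $(U_u,U_{u+d})$ is uniform among the $\binom nd\binom{n-d}u$ faces with $|U|=u$. Let $\tau$ be the number of members of the chain at which $D<0$. The pair can be cut only if $\tau-d\le u\le\tau-1$. Taking expectations, the number of cut faces is at most

$$\binom nd\max_\tau\sum_{u=\tau-d}^{\tau-1}\binom{n-d}{u}.$$

Binomial coefficients are symmetric and unimodal. The sum is therefore largest when its range is centered within $1/2$ of $(n-d)/2$, as it is for $\tau=t$. Since $\binom nd=\frac kN\binom Nk$, the result follows from (4). ∎

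**Definition 2.2:** A face of $[0,1]^n$ is *marked* by $D$ if it is cut by $D$ or is a vertex at which $D$ vanishes. A vertex has weight $1/2$, and a face of dimension $d\ge1$ has weight $1/(d+1)$. The total weight of the marked faces is $W(D)$.

**Lemma 2.2:** Let $\omega=(\nu(N)-\nu_0)/N$. If $D$ is not identically zero, or if $N\ge4$, then $W(D)\le\omega$.

*Proof:* Let $W'(D)$ be the weight of the cut faces alone. Lemma 2.1 gives $W'(D)\le\omega$ for every affine $D$. We may thus suppose that $D$ vanishes at $z\ge1$ vertices.

Suppose that $D$ depends on at least two variables. For small $\delta>0$, both $D+\delta$ and $D-\delta$ cut every face that $D$ cuts. Each zero vertex lies on two edges whose other ends are not zeros. These $2z$ edges are distinct. None is cut by $D$, and each is cut by one of $D\pm\delta$. Therefore

$$2\omega\ge W'(D+\delta)+W'(D-\delta)\ge2W'(D)+z=2W(D).$$

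If $D$ depends on exactly one variable, it vanishes on a facet and cuts no face. The function $x_1-\frac12$ cuts $2^{n-1}$ edges, so $W(D)=2^{n-2}\le W'(x_1-\frac12)\le\omega$.

Finally, $W(0)=2^{n-1}$. The function $x_1-\frac12$ also cuts $(n-1)2^{n-2}$ squares. Hence $\omega\ge2^{n-2}(1+\frac{n-1}3)\ge2^{n-1}$ for $n\ge4$. For $n=3$ we have $\omega=21/4>4$. ∎

**Definition 2.3:** A vertex $x$ of $K$ is *firm* if $D_i(x)\ge0$ whenever $x_i=1$ and $D_i(x)<0$ whenever $x_i=0$.

We use the following result of Spink [10, Theorem 3]. Let $R_1,\dots,R_N$ be subsets of $\{1,\dots,N\}$ with $i\notin R_i$, and let $\mathcal F$ be a family of subsets of $\{1,\dots,N\}$. Suppose there are no $U,V\in\mathcal F$ and $i\in U\setminus V$ with $U\triangle R_i\supseteq V\triangle R_i$. Then $|\mathcal F|\le\binom Nt$.

**Lemma 2.3:** There are at most $\nu_0$ firm vertices.

*Proof:* As in [10], take $R_i=\{j:J_{ij}>0\}$. The inclusion $U\triangle R_i\supseteq V\triangle R_i$ implies $D_i(U)\le D_i(V)$. If $U,V$ are firm and $i\in U\setminus V$, however, then $D_i(U)\ge0>D_i(V)$. Spink's theorem therefore applies. ∎

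Let $\Gamma$ be a face marked by $D_j$ in the cube of the variables $x_{-j}$. A component of the consistent set *claims* the pair $(j,\Gamma)$ if it contains a point $x$ such that $D_j(x)=0$ and $x_{-j}$ lies in the relative interior of $\Gamma$. (A vertex is its own relative interior.) The pair has the weight of $\Gamma$.

**Lemma 2.4:** The following hold in every two-label problem.

a) No pair is claimed by two components.

b) A component without a firm vertex claims pairs of total weight at least $1$.

*Proof:*

a) Let $x$ and $x'$ be consistent points witnessing claims to $(j,\Gamma)$. Then $D_j$ vanishes on the segment joining them. For $i\ne j$, either $x_i=x_i'\in\{0,1\}$, or $i$ is ambiguous at both points and $D_i$ vanishes at both. In either case (3) holds along the segment. So $x$ and $x'$ lie in one component.

b) Let $C$ be the component. Suppose first that it contains a vertex, and choose such a vertex $x$ with as many ones as possible. Since $x$ is consistent but not firm, there is an $i$ with $x_i=0$ and $D_i(x)=0$. Thus $C$ claims $(i,\{x_{-i}\})$, of weight $1/2$.

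Now increase $x_i$, keeping the other coordinates fixed. This does not change $D_i$. The values of $x_i$ that give consistent points form an interval $[0,s]$, and $s<1$ by the choice of $x$. At $x_i=s$, some $j\ne i$ must have $D_j=0$ and $J_{ji}\ne0$. So $C$ claims a pair $(j,\Gamma)$, where $\Gamma$ is a vertex if $s=0$ and a cut edge if $s>0$. This supplies another $1/2$.

Suppose next that $C$ contains no vertex. Choose $x\in C$ with the smallest number $k\ge1$ of ambiguous objects, and let $B$ be the set of these objects. Let $G$ be the face of $K$ containing $x$ in its relative interior. Define

$$Y=\{y\in\operatorname{aff}G: D_i(y)=0\text{ for all }i\in B\},$$

$$Q=\{y\in Y\cap G:(2x_j-1)D_j(y)\ge0\text{ for all }j\notin B\}.$$

The set $Q$ is compact and convex, contains $x$, and consists of consistent points. Hence $Q\subseteq C$. By the minimality of $k$, it lies in the relative interior of $G$.

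Let $e$ be the number of $i\in B$ for which $D_i$ vanishes identically on $G$. For each of the other $k-e$ objects $i\in B$, the function $D_i$ cuts the projected face $G_{-i}$, which has dimension $k-1$. Each gives a claim of weight $1/k$. This suffices if $e=0$, so assume $e\ge1$. Note that $\dim Y\ge e$.

Let $Z$ be the set of $j\notin B$ for which $D_j$ is nonconstant on $Y$ and vanishes somewhere on $Q$. We show that $|Z|\ge e+1$. Otherwise $|Z|\le\dim Y$, and the linear map

$$v\mapsto\big((2x_j-1)(Jv)_j\big)_{j\in Z}$$

on the directions of $Y$ either has a nontrivial kernel or is bijective. In both cases some $v\ne0$ has a nonnegative image. The ray from $x$ in direction $v$ has a last point in $Q$, which lies in the relative interior of $G$. Hence the inequality for some $j\notin B$ is tight at that point and fails beyond it. This $j$ belongs to $Z$, contradicting the choice of $v$.

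For each $j\in Z$, the function $D_j$ cuts the $k$-dimensional face $G_{-j}$, and $C$ claims $(j,G_{-j})$. The total weight claimed is at least

$$\frac{k-e}{k}+\frac{e+1}{k+1}\ge1,$$

because $e\le k$. ∎

**Theorem 2.1:** Consider two-label problems with $N\ge2$ objects, not necessarily symmetric.

a) The consistent set has at most $\nu(N)$ connected components.

b) For each $k$, at most $\nu_k$ regular consistent assignments have exactly $k$ ambiguous objects.

c) One symmetric problem attains all these bounds, and all its consistent assignments are regular.

*Proof:*

a) By Lemmas 2.3 and 2.4, the number of components is at most

$$\nu_0+\sum_jW(D_j).\tag{6}$$

By Lemma 2.2 this is at most $\nu_0+N\omega=\nu(N)$, except possibly when $N\le3$ and some $D_j$ is identically zero.

Consider that case. Suppose all the functions except at most one, say $D_1$, are identically zero. Then the compact consistent set projects onto the cube of $x_{-1}$ with intervals as fibers, so it is connected. Otherwise $N=3$ and exactly one function is identically zero. Then (6) is at most $3+\frac43+\frac43+2<8$, and there are at most $7=\nu(3)$ components.

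b) A regular labeling is firm, which settles $k=0$. Let $x$ be regular with a set $B$ of $k\ge1$ ambiguous objects. The matrix $(J_{ij})_{i,j\in B}$ is nonsingular and so has no zero row. Thus $k\ge2$, and the component $\{x\}$ claims $k$ pairs whose faces have dimension $k-1$. By Lemma 2.1 there are at most $k\nu_k$ such pairs in all. Lemma 2.4(a) gives the bound.

c) For $i\ne j$ and $q,s\in\{0,1\}$, take

$$r_{ij}(q,s)=\frac{t-\frac12}{N-1}(q+s)-qs.\tag{7}$$

Then $D_i(x)=t-\frac12-\sum_{j\ne i}x_j=x_i-m$, where $m=\sum_jx_j-t+\frac12$. A vertex is consistent exactly when it has $t$ ones, and it is then regular. No consistent point has just one ambiguous object $i$, since $D_i$ would be half an odd integer.

Take a pattern with $k\ge2$ ambiguous objects and $u$ objects fixed at $1$. System (2) has a unique solution, in which each ambiguous coordinate equals

$$m=\frac{t-\frac12-u}{k-1}.$$

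This lies in $(0,1)$ exactly when $t-k+1\le u\le t-1$. In that case $D_i=1-m>0$ at the objects fixed at $1$, and $D_i=-m<0$ at those fixed at $0$. So the solution is consistent and regular. Counting these patterns gives (4). ∎

**Remark 2.1:** The number $\nu(N)$ is also the number of nonempty faces of the hypersimplex $\{x\in[0,1]^N:\sum_ix_i=t\}$. For even $N$, (7) simply rewards each pair of objects for taking different labels.

### B. Symmetric Compatibility Functions

Problem (7) has many consistent labelings. One might hope to repair Lemma 2.2(b) of [1] by showing that few consistent labelings imply few consistent assignments. The next result rules this out for every number of labels.

**Theorem 2.2:** For each $M\ge2$ there is an $\alpha>0$ such that, for all sufficiently large $N$, some symmetric problem with $r_{ij}(q,s)\in[\frac18,1]$ for $i\neq j$ has the following properties.

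a) It has exactly one consistent labeling.

b) At least $(1-e^{-\alpha N})(2^M-1)^N$ patterns carry a regular consistent assignment.

*Proof:* Each label $q<M$ will have a quota, and small preferences will single out one way of filling the quotas. Put

$$\eta=\frac1{32M},\qquad w_q=(\eta/4)^{q-1}\quad(q<M),\qquad w_M=0.$$

We begin with a calculation for one object. Let $A$ be a nonempty set of labels and $y\in\mathbb R^{M-1}$, with the convention $y_M=0$. There is a unique real vector $p=\pi_A(y)$, zero outside $A$ and of sum $1$, for which $w_q(p_q-y_q)$ has a common value $\rho$ on $A$. If $M\in A$, then $\rho=0$, $p_q=y_q$ for $q\in A\setminus\{M\}$, and $p_M$ is the remainder. If $M\notin A$, then

$$p_q=y_q+\frac{\rho}{w_q}\quad(q\in A),\qquad \rho=\frac{1-\sum_{s\in A}y_s}{\sum_{s\in A}w_s^{-1}}.\tag{8}$$

Call $y$ *admissible* if its $M-1$ coordinates are positive and have sum less than $1$. Then $p$ is positive on $A$, and $w_q(p_q-y_q)<\rho$ for $q\notin A$. More precisely,

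$$\rho-w_q(p_q-y_q)\ge w_qy_q\qquad(q\notin A,\ q<M).\tag{9}$$

Write the first $M-1$ coordinates of $\pi_A(y)$ as $L_Ay+\theta_A$. Let $\bar L$ and $\bar\theta$ be the averages over nonempty $A$. The quadratic form $\sum_{q<M}w_qy_q(L_Ay)_q$ equals $\sum_{q\in A}w_qy_q^2$ if $M\in A$. Otherwise it equals

$$\sum_{q\in A}w_qy_q^2-\Big(\sum_{q\in A}y_q\Big)^2\Big/\sum_{q\in A}w_q^{-1},$$

which is nonnegative by the Cauchy–Schwarz inequality. The form is positive definite when $A$ contains all labels. Hence $\bar L$ is invertible.

Let $y^*_1=3/4$ and $y^*_q=4\eta$ for $1<q<M$. Every $y$ with $\|y-y^*\|_\infty<3\eta$ is admissible and has $y_1>0.7$. Since $y^*$ is admissible, the vector $\gamma=\bar Ly^*+\bar\theta$ has positive coordinates with sum less than $1$.

For $q<M$, choose disjoint sets of objects $T_q$ of sizes $c_q=\lfloor N\gamma_q\rfloor$. Let $T_M$ be the nonempty set of remaining objects. For $q<M$, put $\sigma_{iq}=1$ if $i\in T_q$ and $\sigma_{iq}=-1$ otherwise. Put $b_{iq}=w_q(c_q+\eta\sigma_{iq})$ and $b_{iM}=0$. For $i\ne j$ define

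$$r_{ij}(q,s)=\frac18\Big(4+\frac{b_{iq}+b_{js}}{N-1}-w_q\mathbf 1[q=s]\Big).\tag{10}$$

These functions are symmetric. Their values lie in $[\frac18,1]$ because $-1\le b_{iq}\le N$. After multiplying by $8$ and dropping terms independent of the label, the supports become

$$\tilde S_{iq}(P)=w_q\Big(c_q+\eta\sigma_{iq}-\sum_{j\ne i}p_{jq}\Big)\quad(q<M),\qquad\tilde S_{iM}=0.\tag{11}$$

a) By (11), giving label $q$ to the objects of $T_q$, for every $q$, is consistent. Conversely, let a consistent labeling use label $q$ exactly $n_q$ times.

If $n_q>c_q$ for some $q<M$, an object outside $T_q$ carries $q$. Its support is at most $-\eta w_q<\tilde S_{iM}$, which is impossible. Thus $n_q\le c_q$ for all $q<M$, and some object carries $M$. Consistency at that object gives $c_q-\eta-n_q\le0$. Hence $n_q=c_q$ for all $q<M$.

Fix $q<M$, and suppose inductively that each label $s<q$ is carried exactly by $T_s$. If an object $i\in T_q$ carries $s\neq q$, then $s>q$ and

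$$\tilde S_{is}\le2w_s<\eta w_q=\tilde S_{iq},$$

a contradiction. As $n_q=c_q$, label $q$ is carried exactly by $T_q$. This proves uniqueness.

b) Put $m_q=\sum_jp_{jq}-c_q$ for $q<M$, and $y_i=m-\eta\sigma_i$. Then $\tilde S_{iq}=w_q(p_{iq}-y_{iq})$. System (2) is therefore equivalent to $p_i=\pi_{A_i}(m-\eta\sigma_i)$ for all $i$, together with

$$\frac1N\Big(\sum_iL_{A_i}-I\Big)m=\frac1N\Big(c+\sum_i(\eta L_{A_i}\sigma_i-\theta_{A_i})\Big).\tag{12}$$

Choose the pattern uniformly, so that the $A_i$ are independent. As $N\to\infty$, the mean of the matrix on the left tends to $\bar L$. Since $\sum_i\sigma_i=2c-N\mathbf 1$, the mean of the right side tends to

$$\gamma+\eta\bar L(2\gamma-\mathbf 1)-\bar\theta=\bar Lm^*,\qquad m^*=y^*+\eta(2\gamma-\mathbf 1).$$

All summands are bounded in terms of $M$. By Hoeffding's inequality, the matrix and the right side lie within any fixed tolerance of these limits, except with exponentially small probability. Since $\bar L$ is invertible, with probability at least $1-e^{-\alpha N}$ equation (12) has a unique solution and $\|m-m^*\|_\infty<\eta$.

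In that event $\|y_i-y^*\|_\infty<3\eta$ for all $i$, so every $y_i$ is admissible. The resulting assignment has the chosen pattern and is consistent and regular. ∎

**Remark 2.2:** In this problem the convex hull of the consistent labelings is a single point. Lemma 2.2(b) of [1] thus fails at every other consistent assignment.

For $N=2$, a nondegenerate symmetric problem has consistent assignments on at most a fraction $1/(2^M-1)$ of its patterns [4]. If uniqueness of the consistent labeling is not required, a number of objects logarithmic in $M$ brings this fraction close to one.

**Theorem 2.3:** Let $r_{ij}(q,s)=\mathbf 1[q\ne s]$ for $i\ne j$. There is an absolute constant $\alpha_0>0$ such that, for all $M,N\ge2$, at least a fraction $1-2M^2e^{-\alpha_0N}$ of the patterns carry a regular consistent assignment.

*Proof:* Put $m_q=\sum_jp_{jq}$. Up to a constant, $S_{iq}=p_{iq}-m_q$. Let $\bar m_i$ be the average of $m$ over $A_i$, and put

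$$y_{iq}=|A_i|^{-1}+m_q-\bar m_i,\qquad (Lm)_q=\sum_{i:q\in A_i}(m_q-\bar m_i),\qquad b_q=\sum_{i:q\in A_i}|A_i|^{-1}.$$

System (2) is equivalent to $p_{iq}=y_{iq}\mathbf 1[q\in A_i]$ together with $(L-I)m=-b$. For $q\notin A_i$, the common support on $A_i$ exceeds $S_{iq}$ by $y_{iq}$. Write $\operatorname{osc}m=\max_qm_q-\min_qm_q$. It suffices that $L-I$ be invertible and that $\operatorname{osc}m<1/M$, for then every $y_{iq}$ is positive.

Let $d$ be the minimum, over pairs of distinct labels, of the number of sets $A_i$ containing both. Comparing the coordinates at which a vector $m$ is largest and smallest gives

$$\operatorname{osc}\big((L-I)m\big)\ge(d-1)\operatorname{osc}m.\tag{13}$$

Since $L$ annihilates constant vectors, $L-I$ is invertible when $d\ge2$. It is therefore enough that $d-1\ge N/8$ and $\operatorname{osc}b<N/(8M)$.

Choose the pattern uniformly. We may assume $N\ge16$, since otherwise the assertion is vacuous for small $\alpha_0$. Two given labels lie in $A_i$ with probability greater than $1/4$. Hoeffding's inequality gives $d\ge3N/16\ge N/8+1$, except with probability at most $M^2e^{-N/128}$.

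Next, $M(b_q-b_s)$ is a sum of $N$ independent centered variables $Z_i$ with $|Z_i|\le M/|A_i|$. Since $\Pr(|A_i|<M/4)\le e^{-M/8}$, we have $Ee^{|Z_i|/8}\le e^{1/2}+1$. Bernstein's inequality for subexponential variables [14] gives $\Pr(\sum_iZ_i\ge N/8)\le e^{-\alpha_0N}$ for an absolute constant $\alpha_0\in(0,1/128]$. A union bound over $q,s$ completes the proof. ∎

## III. AUTOMATA ALGORITHM FOR RELAXATION LABELING

### A. The Algorithm

The algorithm analyzed in [1] was introduced in [15]. At instant $k$, each object $i$ independently draws a label $s_i$ from $p_i(k)$ and sets

$$p_i(k+1)=p_i(k)+a\beta_i\big(e_{s_i}-p_i(k)\big),\qquad\beta_i=\frac1N\sum_{j\ne i}r_{ij}(s_i,s_j).\tag{14}$$

Here $e_s$ is the $s$th unit vector and $0<a<1$. For problem (10) we have $\frac1{16}\le\beta_i\le1$. The conditional mean of $P(k+1)-P(k)$ is $hg(P(k))$, where

$$h=\frac a{8N},\qquad g_{iq}(P)=p_{iq}\Big(\tilde S_{iq}(P)-\sum_sp_{is}\tilde S_{is}(P)\Big).\tag{15}$$

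Up to a change of time scale, $\dot X=g(X)$ is the ordinary differential equation (ODE) of [1].

### B. Analysis of the Algorithm

Theorem 3.1 of [1] states that, for sufficiently small $a$, the algorithm converges to a consistent labeling from any initial condition other than a corner. Constant-step schemes of this kind are known to fail with positive probability [16]. The natural reading is therefore that the probability of success tends to one as $a\to0$. We show that it can tend to zero.

The proof uses the familiar fact that a weakly perturbed flow stays near a saddle for a time logarithmic in the noise level [17]. In problem (10), this time is long enough for a needed label to be lost.

**Theorem 3.1:** Fix $M\ge2$ and consider problem (10) with $N$ sufficiently large. All patterns, except a fraction exponentially small in $N$, carry a consistent assignment $P^*$ with the following property. Every neighborhood of $P^*$ contains an initial condition $P(0)$, with all entries positive and independent of $a$, such that:

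a) the solution of the ODE converges to $P^*$;

b) with probability $1-O(a^{1/10})$ as $a\to0$, the algorithm converges to an inconsistent labeling.

The implied constant may depend on the problem and on $P(0)$.

*Proof:* We first check that the algorithm converges almost surely to a labeling. In any state, choose at each object a label of probability at least $1/M$. The probability that all objects draw these labels forever is at least

$$\prod_{l\ge0}\Big(1-(1-1/M)(1-a/16)^l\Big)^N>0.$$

This bound is independent of the state. By Lévy's zero–one law, the draws are almost surely eventually constant, and $P(k)$ then converges to a corner.

Take a pattern and its assignment $P^*$ from the proof of Theorem 2.2(b). After discarding a further fraction at most $(2/3)^{c_1}$ of the patterns, we may fix an object $o\in T_1$ with $1\notin A_o$. Let $\Delta_{iq}=\max_s\tilde S_{is}(P^*)-\tilde S_{iq}(P^*)$. By (9),

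$$\Delta_{o1}\ge y_{o1}>0.7.\tag{16}$$

We next examine the derivative $g'(P^*)$ on the directions of the affine hull of $K$. For $q\notin A_i$, we have $(g'(P^*)v)_{iq}=-\Delta_{iq}v_{iq}$. Thus the tangent space $V$ of the face of $P^*$ is invariant, and the eigenvalues on the quotient by $V$ are negative.

On $V$, use the Shahshahani inner product $\langle v,v'\rangle_*=\sum_i\sum_{q\in A_i}v_{iq}v'_{iq}/p^*_{iq}$ [18]. Differentiating (15) gives

$$\langle v',g'(P^*)v\rangle_*=\sum_qw_q\Big(\sum_iv'_{iq}v_{iq}-\sum_iv'_{iq}\sum_jv_{jq}\Big).\tag{17}$$

This form is symmetric, so the eigenvalues on $V$ are real. They are nonzero, since a null vector $v$ would give a second solution $P^*+v$ of (2). As $\sum_sv_{is}=0$, the Cauchy–Schwarz inequality gives

$$v_{iq}^2\le p^*_{iq}(1-p^*_{iq})\sum_{s\in A_i}v_{is}^2/p^*_{is}.$$

By (17), every eigenvalue is therefore at most $\frac14\sum_qw_q<0.26$.

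So $P^*$ is hyperbolic, and its unstable subspace lies in $V$. Its stable subspace consequently projects onto the space of the coordinates $(p_{iq})_{q\notin A_i}$. By the stable manifold theorem, there are points arbitrarily near $P^*$ that have all entries positive and whose solutions $X(\cdot)$ converge to $P^*$. Positivity is preserved by (15), so any later point of such a solution also satisfies a).

For b), the eigenvalue bound lets us choose an inner product on all directions of $K$, with norm $|\cdot|$, such that $\langle v,g'(P^*)v\rangle<0.26|v|^2$ for $v\ne0$. By continuity and (16), there is a $\delta>0$ such that, for $P\in K$ within $2\delta$ of $P^*$,

$$\langle v,g'(P)v\rangle\le0.26|v|^2,\qquad g_{o1}(P)\le-0.7p_{o1}.\tag{18}$$

Shift time so that $X(0)$ lies in the given neighborhood and the whole forward solution stays within $\delta$ of $P^*$. Take $P(0)=X(0)$.

Put $R_k=P(k)-X(hk)$, and let $\tau$ be the first $k$ with $|R_k|\ge\delta$. For $k<\tau$,

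$$R_{k+1}=R_k+h\big[g(P(k))-g(X(hk))\big]+h\xi_k+O(h^2),$$

where $\xi_k$ is bounded and has conditional mean zero. By (18), for a constant $C$,

$$E|R_{(k+1)\wedge\tau}|^2\le(1+0.52h)\,E|R_{k\wedge\tau}|^2+Ch^2.$$

Hence $E|R_{k\wedge\tau}|^2=O(he^{0.52hk})$. With $k_0=\lceil1.6h^{-1}\ln(1/h)\rceil$, Markov's inequality gives

$$\Pr(\tau\le k_0)=O(h^{0.168}).\tag{19}$$

The second inequality in (18) gives

$$E\big[p_{o1}(k_0)\mathbf 1[\tau\ge k_0]\big]\le(1-0.7h)^{k_0}\le h^{1.12}.\tag{20}$$

Whenever $o$ draws a label other than $1$, the probability $p_{o1}$ is multiplied by at most $1-a/16$. Given the past at instant $k_0$, the probability that $o$ ever draws $1$ again is thus at most

$$p_{o1}(k_0)\sum_{l\ge0}(1-a/16)^l=16\,p_{o1}(k_0)/a.$$

By (19) and (20), the unconditional probability is $O(a^{0.168})+O(a^{0.12})$. Outside this event, the limiting labeling does not give label $1$ to $o\in T_1$. By Theorem 2.2(a), it is inconsistent. ∎

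**Remark 3.1:** The initial conditions in the theorem are chosen on stable manifolds. This is enough to contradict a guarantee for every initial condition. We make no claim about an initial condition drawn from a density.

## IV. CONCLUSION

A two-label problem with $N$ objects and no self-compatibilities has at most $\nu(N)$ components of consistent assignments, and a symmetric problem attains this number. For any fixed number of labels and large $N$, almost every face of the assignment space can hold an isolated consistent point, even when the problem is symmetric and its consistent labeling is unique. Suitable initial conditions near these points lead the automata algorithm to an inconsistent labeling with probability tending to one as the step size vanishes. We have not determined the exact maximum for three or more labels, or whether the logarithmic number of objects in Theorem 2.3 is necessary for general compatibilities.
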